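\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gQ}{\hat g_Q}
\newcommand{\grow}{\hat g_{\mathrm{row}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp Limits of Variance-Optimal Control Variates\\ under Weak Parameter Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient estimators for black-box feedback often use the action-value function $Q$ as a control variate. When actions share parameters, the row-wise correction of Zhao, Zhang and Wang improves on $Q$. It gains nothing if the layer inputs of different actions are orthogonal, and it removes a fraction $\rho^2$ of the variance in an example with two inputs at cosine $\rho$. In this paper, we determine, up to absolute constants, the largest possible gain for any number $d$ of actions whose pairwise cosines are at most $\rho$ in absolute value. For bounded rewards, and relative to the trace of the Fisher information, it is $\min\{1,\rho^2d\}$ for autoregressive predictors. Thus cosines of order $d^{-1/2}$ can make all of the variance removable. For factorized predictors it is $\min\{\rho,\rho^2\ln d\}$, and its supremum over $d$ is $(1+o(1))\rho$ as $\rho\to0$. Relative to a uniform bound on the scores, the factorized limit falls to order $\rho^2\ln(e/\rho)$, and the logarithm is necessary. These limits apply to every row-wise control variate in every dimension. They follow from two maximal inequalities for nearly orthogonal vectors that have no dependence on the number of terms in the maximum.
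\end{abstract}

\section{Introduction}
A predictor trained through a black box samples $d$ actions and receives one number in return. The score-function estimator \citep{williams} turns this number into an unbiased but noisy gradient, and the action-value function $Q$ is the usual control variate for reducing the noise.

\citet{zhao} recently showed that $Q$ is not the best choice when actions share parameters. Each row of a weight matrix can move along the layer input of the current action, and they find the best correction along these directions. Their analysis links the gain to the angles between inputs in two cases. Orthogonal inputs give no gain, and an example with two inputs at cosine $\rho$ gives a fraction $\rho^2$ of the variance. This suggests that small cosines leave little to correct.

However, a long trajectory has about $d^2$ pairs of actions, and many small overlaps might add up. We show that whether they do depends on the type of predictor. For an autoregressive predictor, the gain can grow linearly in $d$ until no variance is left. For a factorized predictor, it \textbf{saturates} at a level set by $\rho$ alone. With uniformly bounded scores, no horizon, dimension or reward improves on the two-action example by more than a factor of order $\ln(e/\rho)$, and this factor is attained. Table~\ref{tab} lists the rates, each with matching upper and lower bounds.

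To obtain these limits, we bound the gain by the largest correlation between the accumulated score and a later input. The reward can select the most favorable of $d$ inputs, so a union bound loses a factor $\ln d$. Our main technical step removes this factor. It uses the fact that the cosines form a positive semidefinite matrix, which restricts how many inputs can be aligned with the main directions of the score.

\begin{table}[t]
\centering\small
\caption{Largest variance $\Gamma$ that a row-wise control variate can remove beyond $Q$, up to absolute constants, for $|f|\le1$, $d\ge2$ and $0<\rho\le1$. Here $F$ is the Fisher trace and $B$ bounds the scores (Section~\ref{sec:problem}). \citet{zhao} give $\Gamma=0$ at $\rho=0$ and an example with $\Gamma/F=\rho^2$ at $d=2$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
& \textbf{Autoregressive} & \textbf{Factorized}\\
\midrule
$\sup\,\Gamma/F$ & $\min\{1,\rho^2d\}$ & $\min\{\rho,\ \rho^2\ln d\}$\\
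$\sup\,\Gamma/(dB^2)$ & $\min\{1,\rho^2d\}$ & $\rho^2\ln\min\{d,\ e/\rho\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\paragraph{Control variates with orthogonal scores.}
\citet{tokui} prove optimality of exact marginalization when each variable has separate parameters. \citet{wu} derive the optimal action-dependent baseline when different scores are exactly orthogonal. Approximate orthogonality of token gradients is also assumed in analyses of language-model training \citep{chen}. Our results measure the error of such an approximation within the row-wise family.

\paragraph{Control variates with interacting scores.}
\citet{cheng} construct control variates that account for the rest of the trajectory. \citet{keane} derive the optimal state-dependent baseline including cross terms. They show that it can beat the value function by an arbitrary amount, but usually observe small gains, as \citet{tucker} do for action-dependent baselines. The closest work is \citet{zhao}, whose estimator and decomposition we use. We know of no earlier upper bound on its gain in terms of a nonzero cosine.

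\paragraph{Nearly orthogonal vectors.}
Taking tensor powers of nearly orthogonal vectors goes back to \citet{welch}. It underlies the rank bound of \citet{alon} and the moment comparison of \citet{latala}. Our Lemma~\ref{lem:tensor} adapts this idea, with a Frobenius norm in place of the dimension. The standard bound on a maximum of $d$ sums is Nemirovski's inequality \citep{dumbgen}, whose factor $\ln d$ is necessary for general coefficients. Proposition~\ref{prop:max} removes this dependence for the off-diagonal entries of a Gram matrix. One step of its proof is the averaging argument of the Johnson bound in coding theory. We also use the classical Carleson-type inequality for martingales \citep{garsia} and the addressing function from Boolean analysis \citep{odonnell}.

\section{Problem Statement}\label{sec:problem}
\paragraph{Black-box learning setting.}
A predictor samples finitely-valued actions $b=(b_1,\dots,b_d)$ from $\prod_jp_\theta(b_j|z_j)$, where $z_j=b_{<j}$ and $d\ge2$. The reward is $f(b)\in[-1,1]$. Write $\E_j=\E[\,\cdot\,|b_{\le j}]$ and $s_j=\nabla_\theta\log p_\theta(b_j|z_j)$. Since $Q(z_j,b_j)=\E_jf$, the action-value estimator and its residual increments are
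\[
\gQ=\sum_j\Big((f-\E_jf)s_j+\E_{j-1}[(\E_jf)s_j]\Big),\qquad \xi_j=(\E_j-\E_{j-1})\gQ .
\]
The variance of a vector is the trace of its covariance, so $\Var(\gQ)=\sum_j\E\|\xi_j\|^2$. For a scalar random variable, $\|\cdot\|_p$ is the $L^p$ norm. The letters $C,c>0$ denote absolute constants.

\paragraph{The row-wise family.}
As in \citet{zhao}, the parameters are partitioned into rows $r$, and $s_{j,r}=X_{j,r}u_{j,r}$. Here $X_{j,r}$ is a scalar and the unit input direction $u_{j,r}$ is determined by $z_j$. (A zero input is given a dummy direction orthogonal to everything else.) For binary actions this form holds in any architecture, since $s_j$ is a multiple of the gradient of the logit.

A \emph{row-wise estimator} subtracts $\sum_ja_{j,r}(b_{\le j})u_{j,r}$ from row $r$ of $\gQ$, where $\E_{j-1}a_{j,r}=0$. The family contains REINFORCE, all scalar prefix baselines, and the estimators obtained by replacing $Q$ with a fitted function. Theorem~4.5 of \citet{zhao} states that its best member $\grow$ has $a_{j,r}=\ip{\xi_{j,r}}{u_{j,r}}$, with \emph{gain}
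\begin{equation}\label{eq:gain}
\Gamma\coloneqq\Var(\gQ)-\Var(\grow)=\sum_{j,r}\E\ip{\xi_{j,r}}{u_{j,r}}^2 .
\end{equation}
An upper bound on $\Gamma$ is therefore a lower bound on the variance of every row-wise estimator.

\paragraph{Weak parameter sharing.}
Throughout, we assume that for some $\rho\in(0,1]$,
\[
|\ip{u_{i,r}}{u_{j,r}}|\le\rho\qquad\text{for all $i\ne j$, all rows $r$ and all trajectories.}
\]
We call the general case \emph{autoregressive}. In the \emph{factorized} case, the actions are independent, $u_{j,r}$ is nonrandom, and $X_{j,r}$ depends only on $b_j$. We compare $\Gamma$ with
\[
F=\sum_j\E\|s_j\|^2,\qquad B^2=\sum_r\max_{j,b}X_{j,r}^2,\qquad \nu=\frac1d\sum_j\E\big(f-Q(z_j,b_j)\big)^2 .
\]
The Fisher trace $F\le dB^2$ is the largest second moment of REINFORCE over $|f|\le1$. The number $\nu\le1$ is the average squared residual of $Q$. If $\nu=0$, then $f$ depends only on $b_1$ and $\gQ$ is constant, so we assume $\nu>0$.

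\paragraph{One row suffices.}
The quantities $\Gamma$, $F$, $B^2$ and $\Var(\gQ)$ are sums over rows, and $\nu$ is common to all rows. We therefore treat one row and drop $r$. Put
\[
G_{ij}=\ip{u_i}{u_j},\qquad S_j=\sum_{i\le j}X_iu_i,\qquad D_j=(\E_j-\E_{j-1})f,\qquad \gamma_j=\E_{j-1}[D_jX_j].
\]
Then $\sum_j\E D_j^2\le1$ and $\sum_j(j-1)\E D_j^2=\nu d$. Also $\gQ=\sum_j(D_jS_{j-1}+\gamma_ju_j)$, and $\gamma_ju_j$ is determined by $z_j$. Hence, as in Lemma~A.2 of \citet{zhao},
\begin{equation}\label{eq:xi}
\xi_j=D_jS_{j-1}+(\E_j-\E_{j-1})\sum_{i>j}\gamma_iu_i .
\end{equation}

\section{Limits of the Variance-optimal Correction}
We first give two constructions in which small overlaps accumulate. We then prove that, up to constants, no instance does better.

\subsection{How Small Cosines Add Up}
Both examples use $b_j\in\{\pm1\}$ and $p_\theta(b_j|z_j)\propto\exp(b_j\ip{\theta}{h_j})$ at $\theta=0$. The actions are then independent fair signs, and $s_j=b_jh_j$. The vectors $e_i$ are orthonormal.

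\begin{example}[Pooling]\label{ex:pool}
Suppose $(d-1)\rho^2\le1$. Let $f=b_d$, let $h_i=e_i$ for $i<d$, and let the last input pool the earlier actions:
\[
h_d=\rho\sum_{i<d}b_ie_i+\sqrt{1-(d-1)\rho^2}\;e_d .
\]
By \eqref{eq:xi}, $\xi_i=\rho b_ie_i$ for $i<d$ and $\xi_d=b_d\sum_{i<d}b_ie_i$. Therefore
\[
F=dB^2=d,\qquad \Var(\gQ)=(d-1)(1+\rho^2)\le F,\qquad \Gamma=d(d-1)\rho^2 .
\]
At $\rho=(d-1)^{-1/2}$, we get $\Var(\gQ)=d$ and $\Var(\grow)=0$.
\end{example}

A factorized predictor cannot turn an input toward the accumulated score. The reward, however, can select an action whose input happens to point that way.

\begin{example}[Addressing]\label{ex:address}
Fix $k\ge1$, an odd $q\ge1$, a nonempty set $\mathcal X\subseteq\{\pm1\}^k$ of size $N$, and $\tau>0$. Put $n=kq$ and assume $\min\{n,N\}\le1/\rho$. First come $n$ \emph{address} actions, in $k$ blocks of size $q$, with $h_i=u_i$. Then comes one \emph{data} action $b_x$ for each $x\in\mathcal X$, with $h_x=\tau u_x$. We require
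\[
\ip{u_i}{u_x}=\rho x_l\qquad\text{whenever $i$ is in block $l$.}
\]
To achieve this, make the smaller group orthonormal. Give each vector of the other group the required coordinates $\pm\rho$, and complete it to unit length with a private orthogonal coordinate. Cosines within that group are at most $\rho^2\min\{n,N\}\le\rho$ in absolute value.

Let $R_l$ be the sum of the actions in block $l$, and let $a=(\operatorname{sign}R_l)_{l\le k}$. Set $f=b_a$ if $a\in\mathcal X$, and $f=0$ otherwise. Then $D_i=0$ for address actions, $D_x=\one\{a=x\}b_x$, and $\gamma_x=\tau\one\{a=x\}$. By \eqref{eq:xi}, $\xi_x=D_xS_{<x}$, where $S_{<x}$ is the sum of the scores before $b_x$. Given the address actions, $\ip{S_{<x}}{u_x}$ has mean $\rho\sum_lx_lR_l$, which is $\rho\sum_l|R_l|$ when $a=x$. The address $a$ is uniform and independent of $(|R_l|)_l$, so Jensen's inequality gives
\begin{equation}\label{eq:address}
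\Gamma\ \ge\ N2^{-k}\rho^2k^2(\E|R_1|)^2 .
\end{equation}
For instance, take $q=1$, $k=\lfloor1/\rho\rfloor$ and $N=2^k$, and let $\tau\to0$. Then $F\to k$, and the lower bound on $\Gamma/F$ tends to $\rho^2k\ge\rho-\rho^2$.
\end{example}

\subsection{A General Framework for Bounding the Gain}
Let $\alpha_j=\ip{\xi_j}{u_j}$ be the optimal coefficient, so that $\E_{j-1}\alpha_j=0$ and $\Gamma=\sum_j\E\alpha_j^2$. The overlaps of input $j$ with the earlier scores and with the earlier corrections are
\[
Y_j=\sum_{i<j}G_{ij}X_i,\qquad Y_j'=\sum_{i<j}G_{ij}\alpha_i .
\]
Both are determined by $z_j$.

\begin{lemma}[Off-diagonal identity]\label{lem:id}
We have
\[
\Gamma=\sum_j\E\big[D_j(\alpha_jY_j+X_jY_j')\big]=\E\Big[f\sum_{i\ne j}G_{ij}X_i\alpha_j\Big].
\]
\end{lemma}
\begin{proof}
Take the inner product of \eqref{eq:xi} with the martingale difference $\alpha_ju_j$. This gives
\[
\E\alpha_j^2=\E[D_j\alpha_jY_j]+\sum_{i>j}\E[\alpha_jG_{ij}\gamma_i].
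\]
For $i>j$, the factor $\alpha_jG_{ij}$ is determined by $z_i$, so $\gamma_i$ can be replaced by $D_iX_i$. Summing over $j$ proves the first equality. Since $\alpha_jY_j+X_jY'_j$ is a martingale difference at step $j$, its factor $D_j$ can be replaced by $f$. This proves the second.
\end{proof}

The next lemma limits how well a bounded reward can concentrate its variance on favorable steps. Its first part is classical.

\begin{lemma}[Selection by the reward]\label{lem:select}
Let $W_j\ge0$ be determined by $z_j$, with $W_1=0$, and put $W_t^*=\max_{j\le t}W_j$.
\begin{enumerate}
\item[(i)] $\sum_j\E[D_j^2W_j]\le\E W_d^*$.
\item[(ii)] If $a,a'\ge0$ and $\|W_t^*\|_p\le(a+a'p)t$ for all $t\le d$ and $p\ge2$, then
\[
\sum_j\E[D_j^2W_j]\le C\big(a+a'\ln(e/\nu)\big)\nu d .
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:select}. The two lemmas settle the autoregressive case.

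\begin{theorem}[Autoregressive predictors]\label{thm:ar}
Every predictor satisfies $\Gamma\le4\min\{1,(d-1)\rho^2\}F$. If $d=2$, then $\Gamma\le\rho^2F$. If the directions of each row, over all steps and prefixes, belong to a set of $N$ vectors, then $\Gamma\le C\rho^2\ln(eN)F$.
\end{theorem}
Appendix~\ref{app:ar} gives the proof. Thus the two-action example of \citet{zhao} is exactly extremal, and Example~\ref{ex:pool} is within a factor $4$ of extremal. A factorized predictor has $N\le d$, which gives $\Gamma\le C\rho^2\ln(d)F$. This bound still grows with the horizon.

\subsection{Horizon-Free Limits for Factorized Predictors}
The following inequalities remove that growth.

\begin{proposition}[Maximal inequalities]\label{prop:max}
Let $u_1,\dots,u_d$ be fixed unit vectors with $|G_{ij}|\le\rho$ for $i\ne j$. Let $X_1,\dots,X_d$ be independent and centered, with $F=\sum_i\E X_i^2<\infty$. Put $T_j=\sum_{i\ne j}G_{ij}X_i$.
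\begin{enumerate}
\item[(a)] $\E\max_j|T_j|\le\big(1+C\rho^{1/3}\sqrt{\ln(e/\rho)}\big)\sqrt{\rho F}$.
\item[(b)] If $|X_i|\le B$ for all $i$, then $\E\max_j|T_j|\le C\rho\sqrt{\ln(e/\rho)}\,\sqrt{dB^2}$.
\end{enumerate}
\end{proposition}
The proofs are in Appendices~\ref{app:a} and~\ref{app:b}. For (a), we hide a few of the $X_i$. The indices that remain likely maximizers are few, and the directions of the other indices average to a short vector. For (b), we split each $u_j$ along the spectrum of $\sum_iu_iu_i^\top$ at a threshold of its own. Tensor powers bound the number of vectors that need each threshold.

\begin{theorem}[Factorized predictors]\label{thm:fac}
For every factorized predictor, every horizon and every order of the actions,
\begin{align}
\Gamma&\le\Big(1+C\rho^{1/3}\sqrt{\ln(e/\rho)}\Big)\rho F,\label{eq:fisher}\\
\Gamma&\le C\rho^2\ln\!\Big(\frac e{\rho\nu}\Big)\nu dB^2\ \le\ C\rho^2\ln(e/\rho)\,dB^2.\label{eq:bounded}
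\end{align}
\end{theorem}
Appendix~\ref{app:fac} gives the proof. Neither bound restricts the number of values of an action or their probabilities. For scores of constant norm, \eqref{eq:bounded} also limits the \emph{fraction} of variance that can be removed.

\begin{corollary}[When $Q$ is nearly optimal]\label{cor}
Consider a factorized predictor in which $|X_{j,r}|$ depends only on $r$. If $\rho\ln(e/\nu)\le c$, then every row-wise estimator $\hat g$ satisfies
\[
\Var(\hat g)\ \ge\ \Big(1-C\rho^2\ln\frac e{\rho\nu}\Big)\Var(\gQ).
\]
\end{corollary}
The proof is in Appendix~\ref{app:cor}. The norm condition holds for fair binary actions with inputs of equal length, and $\nu$ may be exponentially small in $1/\rho$.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] All four entries of Table~\ref{tab} are correct up to absolute constants, for all $d\ge2$ and $\rho\in(0,1]$. The lower bounds use binary actions, one row, and instances with $\Var(\gQ)\le F$.
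\item[(ii)] Over factorized predictors of all horizons, $\sup\Gamma/F=(1+o(1))\rho$ as $\rho\to0$.
\item[(iii)] For $\rho\le1/2$, $v\in\{1,\frac12,\frac14,\dots\}$ and all large enough $d$, some factorized instance has $v/6\le\nu\le v$ and $\Gamma\ge c\rho^2\ln(e/(\rho\nu))\,\nu dB^2$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:sharp} chooses the parameters of the two examples. Since $\Var(\gQ)\le F$ in (i), these instances also remove at least the stated fractions of $\Var(\gQ)$, up to constants.

\section{Discussion of the Results}
\paragraph{Can the variance ratio be bounded by $\rho$ alone?}
It cannot, so Corollary~\ref{cor} needs some hypothesis beyond small cosines. In the model of our examples, take $h_i=e_i$ for $i\le k$, $h_{k+1}=\tau k^{-1/2}\sum_ie_i$, and $f=\one\{b_1=\dots=b_k=1\}b_{k+1}$. Here $\rho=k^{-1/2}$. The increment $\xi_{k+1}$ is parallel to $h_{k+1}$ and has second moment $k2^{-k}$. The other increments contribute at most $\tau^2$ in total. Hence $\Var(\gQ)/\Var(\grow)\to\infty$ as $\tau\to0$, although the variance involved is an exponentially small part of $F$.

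\paragraph{Which property of autoregression matters?}
What matters is how much the inputs remember. If $u_{j,r}$ depends only on $j$, $r$ and an $m$-bit state, Theorem~\ref{thm:ar} gives $\Gamma\le C\rho^2(m+\ln d)F$. Example~\ref{ex:pool} attains this order with $m=d-1$.

\paragraph{What do the bounds leave open?}
They concern the row-wise family. They do not cover control variates whose coefficient at step $j$ uses later actions, as in \citet{wu} and \citet{cheng}, or those that use other directions. They are informative only for small $\rho$, and we make no empirical claim about the cosines of trained networks.

\section{Conclusion}
We determined how much the variance-optimal row-wise correction can gain over the action-value function at every horizon and every bound on the cosines. Small overlaps can accumulate into the entire variance for autoregressive predictors. For factorized predictors, the gain stops at about $\rho$ times the Fisher trace, and at order $\rho^2\ln(e/\rho)$ times $dB^2$. Larger gains in that setting require estimators outside the row-wise family.

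\appendix
\section{Appendix}
We use Doob's inequality $\|\max_{j\le t}|M_j|\|_p\le2\|M_t\|_p$ for martingales and nonnegative submartingales with $p\ge2$. We also use the Hoeffding, bounded-differences and Efron--Stein inequalities \citep{blm}.

Lemma~2.1 of \citet{dumbgen} states that $\|x+y\|_{\ell_q}^2\le\|x\|_{\ell_q}^2+h(x)^\top y+(q-1)\|y\|_{\ell_q}^2$ for $q\ge2$, where $h$ is the gradient of $\|\cdot\|_{\ell_q}^2$. Applying it step by step with $q=2+2\ln N$ shows that martingale differences $V_i\in\R^N$ satisfy
\begin{equation}\label{eq:nem}
\E\Big\|\sum_iV_i\Big\|_{\ell_\infty}^2\le\kappa(N)\sum_i\E\|V_i\|_{\ell_\infty}^2,\qquad \kappa(N)=e(1+2\ln N).
\end{equation}

\subsection{Proof for Lemma~\ref{lem:select}}\label{app:select}
\begin{proof}
(i) With $W_0^*=0$,
\[
\sum_jD_j^2W_j\le\sum_i(W_i^*-W_{i-1}^*)\sum_{j\ge i}D_j^2 .
\]
The increment $W_i^*-W_{i-1}^*$ is nonnegative and determined by $z_i$. Moreover, $\E_{i-1}\sum_{j\ge i}D_j^2=\Var(f|z_i)\le1$. Taking expectations proves (i).

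(ii) We may assume $a+a'>0$. For $1\le l\le\lceil\log_2d\rceil$, let $I_l=\{j\le d:2^{l-1}<j\le2^l\}$ and $v_l=\sum_{j\in I_l}\E D_j^2\le1$. Discard the blocks with $v_l=0$. For each remaining block, put $p=2+\ln(1/v_l)$ and $\lambda=e(a+a'p)2^l$. We have $W_j\le\lambda+\lambda^{1-p}W_j^p$. Part (i), applied to $\one\{j\in I_l\}W_j^p$, gives
\[
\sum_{j\in I_l}\E[D_j^2W_j]\le\lambda v_l+\lambda e^{-p}\le2e\big(a+2a'+a'\ln(1/v_l)\big)2^lv_l .
\]
The total $\Omega=\sum_l2^lv_l$ lies in $[\nu d,2\nu d]$, and $\sum_l2^l\le4d$. By concavity of the logarithm,
\[
\sum_l2^lv_l\ln(1/v_l)\le\Omega\ln(4d/\Omega)\le2\nu d\ln(4/\nu).
\]
Summing over the blocks proves (ii).
\end{proof}

\subsection{Proof for Theorem~\ref{thm:ar}}\label{app:ar}
\begin{proof}
The first equality in Lemma~\ref{lem:id}, Cauchy--Schwarz and Lemma~\ref{lem:select}(i) give
\begin{equation}\label{eq:two}
\Gamma\le\sqrt\Gamma\,\big\|\max_j|Y_j|\big\|_2+\sqrt F\,\big\|\max_j|Y_j'|\big\|_2 .
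\end{equation}
Pointwise, $Y_j^2\le(d-1)\rho^2\sum_iX_i^2$ and $(Y_j')^2\le(d-1)\rho^2\sum_i\alpha_i^2$. Hence $\Gamma\le2\rho\sqrt{(d-1)F\Gamma}$, that is, $\Gamma\le4(d-1)\rho^2F$.

Next put $U=\sum_j\alpha_ju_j$, so that $\E\|U\|^2=\Gamma$ and $\E\|S_d\|^2=F$. The second equality in Lemma~\ref{lem:id} gives
\[
\Gamma\le\E\Big|\ip{S_d}{U}-\sum_jX_j\alpha_j\Big|\le2\sqrt{F\Gamma},
\]
so $\Gamma\le4F$. For $d=2$, it gives $\Gamma\le\rho\,\E(|X_1\alpha_2|+|X_2\alpha_1|)\le\rho\sqrt{F\Gamma}$.

Finally, suppose all directions belong to a set of size $N$. For each $y$ in this set, define the martingale
\[
M_t(y)=\sum_{i\le t}X_i\ip{u_i}{y}\one\{|\ip{u_i}{y}|\le\rho\}.
\]
On every trajectory, $Y_j=M_{j-1}(u_j)$. Doob's inequality and \eqref{eq:nem} give $\E\max_jY_j^2\le4\kappa(N)\rho^2F$. The same argument with $\alpha_i$ in place of $X_i$ gives $\E\max_j(Y_j')^2\le4\kappa(N)\rho^2\Gamma$. By \eqref{eq:two}, $\Gamma\le16\kappa(N)\rho^2F$.
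\end{proof}

\subsection{Proof for Proposition~\ref{prop:max}(a)}\label{app:a}
\begin{proof}
Let $J$ be the first index maximizing $|T_j|$, and let $\eta=\operatorname{sign}T_J$. Put $\varepsilon=\rho^{1/3}/2$. Independently of $X$, form a set $H$ of hidden indices by including each index independently with probability $\varepsilon$. Write $T_j=T_j^{\rm hid}+T_j^{\rm vis}$ for the parts of the sum over $i\in H$ and $i\notin H$.

\emph{Step 1: either part predicts the maximum.}
Let $\zeta=T_J^{\rm hid}-\varepsilon T_J$. Since $J$ is a function of $X$, we have $\E[\zeta^2|X]\le\varepsilon\rho^2\sum_iX_i^2$. Hence $\E|\zeta|\le\rho\sqrt{\varepsilon F}$. Also
\[
T_J=\frac{T_J^{\rm hid}-\zeta}{\varepsilon}=\frac{T_J^{\rm vis}+\zeta}{1-\varepsilon}.
\]
Let $\mathcal F$ be generated by $H$ and $(X_i)_{i\notin H}$, and put $\pi_j=\Pr(J=j|\mathcal F)$. Call $j$ \emph{heavy} if $\pi_j>\rho^2$, and \emph{light} otherwise. As $\varepsilon\le1/2$,
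\begin{equation}\label{eq:split}
|T_J|\le\frac{\max_{j\text{ heavy}}|T_j^{\rm hid}|}{\varepsilon}+\frac{\one\{J\text{ light}\}\,\eta\,T_J^{\rm vis}}{1-\varepsilon}+\frac{|\zeta|}{\varepsilon},
\end{equation}
where an empty maximum is zero.

\emph{Step 2: heavy indices.}
Given $\mathcal F$, the heavy set is fixed and has at most $\rho^{-2}$ elements. The hidden variables remain independent and centered. Applying \eqref{eq:nem} conditionally and then averaging over $H$ gives
\[
\E\max_{j\text{ heavy}}|T_j^{\rm hid}|^2\le\kappa(\rho^{-2})\,\rho^2\varepsilon F .
\]

\emph{Step 3: light indices.}
Put $c_j=\E[\eta\one\{J=j\}|\mathcal F]$ for light $j$, and $c_j=0$ for heavy $j$. Since $|c_j|\le\pi_j$, we have $\sum_j|c_j|\le1$ and $\sum_jc_j^2\le\rho^2$. Therefore
\[
\Big\|\sum_jc_ju_j\Big\|^2\le\rho\Big(\sum_j|c_j|\Big)^2+\sum_jc_j^2\le\rho+\rho^2 .
\]
The vector $S'=\sum_{i\notin H}X_iu_i$ is $\mathcal F$-measurable, and $T_j^{\rm vis}=\ip{S'}{u_j}-X_j\one\{j\notin H\}$. Thus
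\begin{align*}
\E\big[\one\{J\text{ light}\}\,\eta\,T_J^{\rm vis}\,\big|\,\mathcal F\big]
&=\Big\langle S',\sum_jc_ju_j\Big\rangle-\sum_{j\notin H}c_jX_j\\
&\le\sqrt{\rho+\rho^2}\,\|S'\|+\rho\Big(\sum_{j\notin H}X_j^2\Big)^{1/2}.
\end{align*}
Both $\|S'\|^2$ and $\sum_{j\notin H}X_j^2$ have mean $(1-\varepsilon)F$. Taking expectations in \eqref{eq:split} now yields
\[
\frac{\E|T_J|}{\sqrt{\rho F}}\le\frac{\sqrt{1+\rho}+\sqrt\rho}{\sqrt{1-\varepsilon}}+\sqrt{\frac\rho\varepsilon}\Big(1+\sqrt{\kappa(\rho^{-2})}\Big)\le1+C\rho^{1/3}\sqrt{\ln(e/\rho)}.\qedhere
\]
\end{proof}

\subsection{Proof for Proposition~\ref{prop:max}(b)}\label{app:b}
We first show that a quadratic form with small Frobenius norm is large on few of the vectors.

\begin{lemma}\label{lem:tensor}
Let $m\ge1$ be an integer, and let $A$ be symmetric with $0\preceq A\preceq I$ and $\tr A^2\le m$. For every set $\mathcal J$ of at least $\rho^{-2m}$ indices,
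\[
\frac1{|\mathcal J|}\sum_{j\in\mathcal J}u_j^\top Au_j\le3\rho .
\]
In particular, fewer than $\rho^{-2m}$ indices satisfy $u_j^\top Au_j>3\rho$.
\end{lemma}
\begin{proof}
The tensor $\Phi=|\mathcal J|^{-1}\sum_{j\in\mathcal J}u_j^{\otimes2m}$ has Euclidean norm given by
\[
\|\Phi\|^2=|\mathcal J|^{-2}\sum_{i,j\in\mathcal J}G_{ij}^{2m}\le|\mathcal J|^{-1}+\rho^{2m}\le2\rho^{2m}.
\]
Let $\Psi$ be the symmetric tensor with $\ip{\Psi}{x^{\otimes2m}}=(x^\top Ax)^m$. Choose an orthonormal basis in which $A=\operatorname{diag}(a_k)$. In multi-index notation, this polynomial is $\sum_{|\beta|=m}(m!/\beta!)a^\beta x^{2\beta}$. The coefficient of $x^{2\beta}$ is shared equally among $(2m)!/(2\beta)!$ entries of $\Psi$. Hence
\[
\|\Psi\|^2=\sum_{|\beta|=m}\frac{\prod_k\binom{2\beta_k}{\beta_k}}{\binom{2m}m}\,a^{2\beta}
\le\sum_{|\beta|=m}a^{2\beta}
\le2^m\prod_k\frac1{1-a_k^2/2}\le2^{m+\tr A^2}\le4^m .
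\]
The first inequality follows from Vandermonde's identity, and the second from expanding the product in geometric series. The third uses $1-x/2\ge2^{-x}$ on $[0,1]$. By Jensen's inequality, the $m$-th power of the average in the lemma is at most $\ip\Phi\Psi\le\sqrt2\,(2\rho)^m\le(3\rho)^m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}(b)]
Rescale so that $B=d^{-1/2}$. Put $S=\sum_iX_iu_i$ and $\Sigma=d^{-1}\sum_iu_iu_i^\top$. Then $T_j=\ip S{u_j}-X_j$ and $\E[SS^\top]\preceq\Sigma$. In particular, $\E\max_j|T_j|\le2$, which suffices if $\rho>1/2$. Assume $\rho\le1/2$, and let $m_0\ge0$ be the integer with
\[
\rho^{-2m_0}\le d<\rho^{-2(m_0+1)}.
\]

\emph{Step 1: spectral thresholds.}
For $1\le m\le m_0$, let $P_m$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $3\rho/m$. Define
\[
A_m=P_m+\frac m{3\rho}(I-P_m)\Sigma,\qquad A_0=0 .
\]
An eigenvalue $\lambda$ of $\Sigma$ corresponds to the eigenvalue $\min\{1,m\lambda/(3\rho)\}$ of $A_m$. Thus $0\preceq A_m\preceq I$ and
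\[
t\coloneqq\tr A_m^2\le\frac m{3\rho}\tr(A_m\Sigma).
\]
We claim that $t\le m$. Otherwise, Lemma~\ref{lem:tensor} applies to $\sqrt{m/t}\,A_m$ and the set of all $d$ indices. It gives $\tr(A_m\Sigma)\le3\rho\sqrt{t/m}$, so $t\le\sqrt{mt}$, a contradiction. The lemma therefore applies to $A_m$ itself. If $m_0\ge1$, it gives
\begin{equation}\label{eq:head}
\E\|P_{m_0}S\|^2\le\tr(P_{m_0}\Sigma)\le\tr(A_{m_0}\Sigma)\le3\rho .
\end{equation}

\emph{Step 2: a threshold for each vector.}
Let $m(j)$ be the largest $m\in\{0,\dots,m_0\}$ with $u_j^\top A_mu_j\le3\rho$. Then
\begin{equation}\label{eq:count}
|\{j:m(j)=m\}|\le\rho^{-2(m+1)} .
\end{equation}
For $m<m_0$, this follows from Lemma~\ref{lem:tensor} applied to $A_{m+1}$. For $m=m_0$, it follows from the bound on $d$.

If $m(j)=m\ge1$, put $y_j=(I-P_m)u_j$ and $\tilde T_j=\ip S{y_j}$. The definition of $A_m$ gives
\[
\|P_mu_j\|^2\le3\rho,\qquad y_j^\top\Sigma y_j\le9\rho^2/m .
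\]
In this case $|X_j|\le d^{-1/2}\le\rho$ and $P_m\preceq P_{m_0}$, so $|T_j-\tilde T_j|\le\rho+\sqrt{3\rho}\,\|P_{m_0}S\|$. If $m(j)=0$, put $\tilde T_j=T_j$. By \eqref{eq:head},
\[
\E\max_j|T_j|\le4\rho+\E\max_j|\tilde T_j| .
\]

\emph{Step 3: a union bound over the classes.}
Each $\tilde T_j$ is a fixed linear combination $\sum_ic_iX_i$. The quantity $d^{-1}\sum_ic_i^2$ equals $y_j^\top\Sigma y_j$ if $m(j)\ge1$, and is at most $\rho^2$ if $m(j)=0$. In both cases it is at most $18\rho^2/(m(j)+1)$. Hoeffding's inequality and \eqref{eq:count} give
\[
\Pr\Big(\max_j|\tilde T_j|>6\rho\sqrt x\Big)\le2\sum_{m\ge0}\big(\rho^{-2}e^{-x}\big)^{m+1}.
\]
For $x=\ln(2\rho^{-2})+s$ with $s\ge0$, the right side is at most $2e^{-s}$. Integrating gives $\E\max_j\tilde T_j^2\le36\rho^2(\ln(2\rho^{-2})+2)$, which completes the proof.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:fac}}\label{app:fac}
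\begin{proof}
Put $\sigma_j^2=\E X_j^2$. Independence and conditional Cauchy--Schwarz give $\|\gamma_j\|_2\le\sigma_j\|D_j\|_2$. Since $G$ is nonrandom and the $\alpha_i$ are martingale differences, $\E(Y_j')^2=\sum_{i<j}G_{ij}^2\E\alpha_i^2\le\rho^2\Gamma$. Also $\E[D_jX_jY_j']=\E[\gamma_jY_j']$ and $Y_1'=0$. Lemma~\ref{lem:id} therefore implies
\begin{equation}\label{eq:reduce}
\sqrt\Gamma\le\Big(\sum_j\E[D_j^2Y_j^2]\Big)^{1/2}+\rho\sum_{j\ge2}\sigma_j\|D_j\|_2 .
\end{equation}
For $t\le d$, let $Z_t=\max_{j\le t}|\sum_{i\le t,\,i\ne j}G_{ij}X_i|$. For $j\le t$, the conditional mean of the inner sum given $z_j$ is $Y_j$. Hence $|Y_j|\le\E_{j-1}Z_t$, and Doob's inequality gives
\begin{equation}\label{eq:doob}
\big\|\max_{j\le t}|Y_j|\big\|_p\le\E Z_t+2\|Z_t-\E Z_t\|_p\qquad(p\ge2).
\end{equation}
Replacing one $X_i$ by $X_i'$ changes $Z_t$ by at most $\rho|X_i-X_i'|$.

\emph{The bound \eqref{eq:fisher}.}
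The Efron--Stein inequality gives $\Var(Z_d)\le\rho^2F$. By Lemma~\ref{lem:select}(i) and \eqref{eq:doob}, the first term in \eqref{eq:reduce} is at most $\E Z_d+2\rho\sqrt F$. By Cauchy--Schwarz, the second is at most $\rho\sqrt F$. So $\sqrt\Gamma\le\E Z_d+3\rho\sqrt F$. Apply Proposition~\ref{prop:max}(a) and square, noting that $\rho^{1/3}\sqrt{\ln(e/\rho)}$ is bounded on $(0,1]$.

\emph{The bound \eqref{eq:bounded}.}
The bounded-differences inequality gives $\|Z_t-\E Z_t\|_p\le C\rho B\sqrt{pt}$. Apply \eqref{eq:doob} with exponent $2p$, and Proposition~\ref{prop:max}(b) to the first $t$ vectors. This yields
\[
\big\|\max_{j\le t}Y_j^2\big\|_p\le C\rho^2B^2\big(\ln(e/\rho)+p\big)t .
\]
By Lemma~\ref{lem:select}(ii), $\sum_j\E[D_j^2Y_j^2]\le C\rho^2\ln(e/(\rho\nu))\,\nu dB^2$. For the second term in \eqref{eq:reduce}, we use $\sigma_j\le B$ and
\begin{equation}\label{eq:l1}
\Big(\sum_{j\ge2}\|D_j\|_2\Big)^2\le\sum_{j\ge2}(j-1+\nu d)\E D_j^2\cdot\sum_{j=2}^d\frac1{j-1+\nu d}\le2\nu d\ln(1+1/\nu).
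\end{equation}
This proves the first inequality in \eqref{eq:bounded}. The second holds because $\nu\ln(e/(\rho\nu))$ is increasing in $\nu\in(0,1]$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
By \eqref{eq:gain} and \eqref{eq:bounded}, it suffices to prove $\Var(\gQ)\ge\nu dB^2/2$ in each row with $B>0$. Rescale so that $B=1$. The $X_j$ are then independent fair signs. Put $L=\ln(e/\nu)$. Expand $\|\xi_j\|^2$ using \eqref{eq:xi}, drop the square of the second term, and use that $D_jS_{j-1}$ is a martingale difference. This gives
\begin{equation}\label{eq:lower}
\Var(\gQ)\ge\sum_j\E\big[D_j^2\|S_{j-1}\|^2\big]+2\sum_{i\ge2}\E[\gamma_iK_i],\qquad K_i=\sum_{j<i}D_j\ip{S_{j-1}}{u_i}.
\end{equation}

The martingale $M_t=\|S_t\|^2-t=2\sum_{i<j\le t}G_{ij}X_iX_j$ has $\|M_t\|_2\le\sqrt2\rho t$. By Bonami's inequality for polynomials of degree two in independent signs \citep{odonnell}, $\|M_t\|_p\le(p-1)\|M_t\|_2$. Doob's inequality then lets us apply Lemma~\ref{lem:select}(ii) to $W_j=|M_{j-1}|$ with $a=0$ and $a'=C\rho$. So the first sum in \eqref{eq:lower} is at least $(1-C\rho L)\nu d$.

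Next fix $i$ and let $W_j=\one\{j<i\}\ip{S_{j-1}}{u_i}^2$. Hoeffding's and Doob's inequalities give $\|W_t^*\|_p\le C\rho^2pt$. Hence $\E K_i^2=\sum_j\E[D_j^2W_j]\le C\rho^2L\nu d$ by Lemma~\ref{lem:select}(ii). By $\|\gamma_i\|_2\le\|D_i\|_2$ and \eqref{eq:l1}, the second sum in \eqref{eq:lower} is at most $C\rho L\nu d$ in absolute value. Thus $\Var(\gQ)\ge(1-C\rho L)\nu d\ge\nu d/2$ when $c$ is small enough.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:ar} and~\ref{thm:fac} and from $F\le dB^2$. For the autoregressive lower bounds, use Example~\ref{ex:pool} with cosine $\min\{\rho,(d-1)^{-1/2}\}$.

For the factorized lower bounds, we use Example~\ref{ex:address}. To reach exactly $d$ actions, append actions that do not affect $f$, with private orthogonal inputs of length $\tau$. This leaves $\gQ$ and $\Gamma$ unchanged. If $\mathcal X$ is the whole cube, then $\gQ=b_aS_{<a}+\tau u_a$, and so
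\[
\Var(\gQ)\le\E\|S_{<a}\|^2+\tau^2\le n+N\tau^2\le F .
\]
For $d\in\{2,3\}$, take $k=q=N=\tau=1$. Then $\Gamma\ge\rho^2/2$, $F=dB^2\le3$ and $\Var(\gQ)\le1$, which suffices. From now on, let $d\ge4$.

\emph{Fisher normalization.}
Take $q=1$, $k=\min\{\lfloor1/\rho\rfloor,\lfloor\log_2(d/2)\rfloor\}$ and $N=2^k$. Then $n+N\le d$, and \eqref{eq:address} gives
\[
\frac\Gamma F\ge\frac{\rho^2k^2}{k+d\tau^2}\ \xrightarrow[\tau\to0]{}\ \rho^2k\ \ge\ c\min\{\rho,\rho^2\ln d\}.
\]
For large $d$, the limit is at least $\rho-\rho^2$. Together with \eqref{eq:fisher}, this proves (ii).

\emph{Uniformly bounded scores.}
Take $\tau=1$, so that $F=dB^2=d$. Suppose $N\le\min\{1/\rho,d/2\}$ and $k\le d/2$. Let $q$ be the largest odd integer not exceeding $d/(2k)$, so that $d/6\le n\le d/2$. H\"older's inequality gives $(\E|R_1|)^2\ge(\E R_1^2)^3/\E R_1^4\ge q/3$. With $v=N2^{-k}$, \eqref{eq:address} becomes
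\begin{equation}\label{eq:final}
\Gamma\ge v\rho^2kd/18 .
\end{equation}
For $\rho\le1/2$, the choice $k=\lfloor\log_2\min\{1/\rho,d/2\}\rfloor\ge1$ and $N=2^k$ gives the last entry of Table~\ref{tab}. For $\rho>1/2$, use the instance with cosine $1/2$. This completes (i).

For (iii), take $N=2^{\lfloor\log_2(1/\rho)\rfloor}$, $k=\log_2(N/v)$ and $d\ge2\max\{N,k\}$. Here $\sum_j\E D_j^2=v$ and $D_j=0$ for $j\le n$, so $v/6\le\nu\le v$. It follows that $\ln(e/(\rho\nu))\le\ln(12e\cdot2^k)\le Ck$, and \eqref{eq:final} gives the claim.
\end{proof}

\end{document}
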